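\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\par\smallskip\noindent}

\begin{document}

\title{Strong Converse and Key Cost for Testing Against Independence over an Overwritable Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed testing against independence (TAI) over a noisy channel is studied when the channel state is chosen by a jammer that wants independent sources to be declared dependent. The sources are memoryless and all alphabets are finite. The jammer sees the channel input and a fixed symbolwise function of each source, while the observer and the detector share a secret key of rate $R$. Let $\theta$ be the usual TAI exponent over the worst channel that the test must tolerate under the null hypothesis. We show that $R\ge 2\theta$ suffices to retain $\theta$ on every channel, so that authentication then costs no channel capacity. For overwritable channels, on which the jammer can imitate any input, we obtain a regularized formula for the optimal exponent at every key rate and prove the strong converse. The formula is single-letter if the jammer knows all or nothing of at least one of the two sources. It contains a secret-key rate evaluated under the null hypothesis, although forgeries take place under the alternative. The converse combines three attacks with a change of measure and Marton's transportation inequality.
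\end{abstract}

\section{Introduction}

Distributed hypothesis testing (HT) under a communication constraint goes back to Ahlswede and Csisz\'ar \cite{AC}. An \emph{observer} holds $U^n$ and describes it to a \emph{detector}, which holds $V^n$ and must choose between two joint laws. In testing against independence (TAI), these are
\begin{equation}
H_0:\ (U^n,V^n)\sim P_{UV}^n,\qquad H_1:\ (U^n,V^n)\sim P_U^n\times P_V^n .
\end{equation}
Later work has treated binning \cite{SHA,RW}, other pairs of hypotheses \cite{WW}, noisy links \cite{SD,BSW} and passive eavesdroppers \cite{MP}. For TAI over a discrete memoryless channel (DMC) of capacity $C$, Sreekumar and G\"und\"uz identified the optimal type II error-exponent as
\begin{equation}\label{theta}
\theta(P_{UV},C):=\max\{I(V;W):\ I(U;W)\le C,\ W-U-V\},
\end{equation}
first for vanishing type I error probability \cite{SD} and then, by a strong converse, for any fixed bound on it \cite{SDsc}.

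Both results use the fact that under $H_1$ the channel output is independent of $V^n$. Noise can hide dependence, but cannot create it. This ceases to be true if the channel is influenced by someone who knows something about $V^n$. In this paper, we ask how much of $\theta(P_{UV},C)$ survives in that case, and how much secret key is needed to keep it.

The model is as follows. All alphabets are finite, $P_U$ and $P_V$ have full support, and logarithms are natural. The terminals share a key $K$, independent of the sources and uniform on $N_K:=\lfloor e^{nR}\rfloor$ values. A stochastic encoder $f_n$ maps $(U^n,K)$ to the input $X^n$ of a memoryless channel $P_{Y|XS}$ with state alphabet $\mathcal S$. Two fixed maps $\phi$ and $\psi$ specify what leaks from the sources:
\[
Z_i:=\phi(U_i),\qquad L_i:=\psi(V_i).
\]
The jammer knows the code but not the key. Its \emph{strategy} is any stochastic map from $(X^n,Z^n,L^n)$ to $S^n$. A stochastic decision rule $g_n$ maps $(Y^n,V^n,K)$ to $\hat H\in\{0,1\}$.

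Since a strong jammer can always cause a rejection, we fix a nonempty set $\mathcal S_0\subseteq\mathcal S$ of states that must be tolerated under $H_0$, and define
\begin{align}
\alpha_n(f_n,g_n)&:=\max_{\text{strategies with }S^n\in\mathcal S_0^n}\mathbb P(\hat H=1\mid H_0),\\
\beta_n(f_n,g_n)&:=\max_{\text{all strategies}}\mathbb P(\hat H=0\mid H_1).
\end{align}
The setting of \cite{SDsc} is $|\mathcal S|=1$ and $R=0$. The choice $\mathcal S_0=\mathcal S$ gives an arbitrarily varying channel. The choice $|\mathcal S_0|=1$ is the convention of authentication theory, in which reliability is required only when the jammer is idle.

\begin{definition}
For $\epsilon\in(0,1)$, let $\kappa(\epsilon)$ be the supremum of $\liminf_n\frac{-1}{n}\log\beta_n(f_n,g_n)$ over all sequences $(f_n,g_n)$ with $\alpha_n(f_n,g_n)\le\epsilon$ for all large $n$.
\end{definition}

\begin{definition}
The channel is \emph{overwritable} if, for all inputs $x,x'$ and all $s_0\in\mathcal S_0$, the law $P_{Y|XS}(\cdot|x',s_0)$ lies in the convex hull of $\{P_{Y|XS}(\cdot|x,s):s\in\mathcal S\}$.
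\end{definition}

This notion is due to Kosut and Kliewer \cite{KK}, and its version for a jammer that sees the input is due to Beemer \emph{et al.} \cite{BGKKY}. An example is any DMC whose output letters the jammer may either leave alone (the state in $\mathcal S_0$) or replace.

Let $\mathcal C_0$ be the compact convex set of DMCs $\sum_{s\in\mathcal S_0}J(s|x)P_{Y|XS}(y|x,s)$, where $J$ ranges over stochastic matrices. From now on, $C$ is the least capacity in $\mathcal C_0$, $\Gamma\in\mathcal C_0$ attains it, and $\theta:=\theta(P_{UV},C)$. An overwritable channel can have $C>0$ only if $\mathcal S_0\neq\mathcal S$.

To state the answer, call a pair $(T,W)$ of finite-valued random variables \emph{admissible} if $T$ is a function of $W$ and $W-U-V$, where $(U,V)\sim P_{UV}$. Put
\begin{align}
\sigma(T,W)&:=I(W;L|T)-I(W;Z|T),\\
E(T,W)&:=\min\Big\{I(V;W),\ \ C-I(U;W|V),\ \ I(V;W|L)+R,\ \ I(V;W|L)+\frac{R+\sigma(T,W)}{2}\Big\}.\label{E}
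\end{align}
Let $\Theta_1$ be the supremum of $E$ over admissible pairs. By Carath\'eodory's theorem, applied to $W$ for each value of $T$ and then to $T$, one may take $|\mathcal W|\le(|\mathcal U|+4)^2$. Let $\Theta_m$ be the same quantity for $(U^m,V^m,Z^m,L^m)$, with $mC$ and $mR$ in place of $C$ and $R$, and let
\[
\Theta:=\sup_{m\ge1}\Theta_m/m .
\]
We prove that $\kappa(\epsilon)=\Theta$ for every overwritable channel and every $\epsilon\in(0,1)$. We also prove that $\Theta=\Theta_1$ if the jammer knows all or nothing of at least one source. For instance, if it knows $V^n$, the exponent over such a channel is $\min\{\theta,R\}$ when it knows nothing about $U^n$, and $\min\{\theta,R/2\}$ when it knows $U^n$.

Between these extremes the exponent depends on $\sigma$. This is the secret-key rate of Csisz\'ar and Narayan \cite{CN} for terminals observing $U$ and $L$ and an eavesdropper observing $Z$. No such key is ever agreed upon during an attack, since $U^n$ and $L^n$ are then independent and the jammer itself holds $L^n$. The term appears because the part of the description of $U^n$ that the detector would recover from $L^n$ under $H_0$ need not be sent, and this unsent part masks $K$.

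The closest earlier work concerns the authentication of messages. There, a forgery probability of $e^{-n\kappa}$ requires $2n\kappa$ nats of key \cite{GMS,Sim,Mau}, and two of our attacks are versions of the impersonation and substitution attacks behind this bound. Lai, El Gamal and Poor \cite{LEP} reduced the factor two by hiding the key in channel noise, and Graves \emph{et al.} \cite{GPYB} studied the resulting trade-off with the message rate. Dodis \emph{et al.} \cite{DKKRS} hid an authentication key using the entropy of a source. We use the same idea of masking. False-acceptance exponents are also known in biometrics \cite{WI,KC}, where the impostor supplies the second source sequence, and in tests between two adversarial channels \cite{MSBDP}, where there are no distributed sources. To our knowledge, the trade-off between capacity, key rate and exponent in TAI against an active jammer has not been considered.

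We briefly describe the proof. Appending an authentication tag of rate $\kappa$ to an ordinary TAI message would leave only $C-\kappa$ for describing $U^n$. We instead bin the description and let a keyed tag take the place of the omitted part. For the converse, three attacks constrain certain likelihood ratios on an event of non-vanishing probability. As in \cite{TW,SDsc}, we condition on this event. The conditioning disturbs the Markov chain between the code and the sources. This matters here because our auxiliary variable contains both the past and the future of $V^n$. We therefore restore the Markov chain exactly, by a coupling, before single-letterizing. No positivity assumption on the channel is needed.

The coupling comes from the following inequality, in which $d_H$ is the Hamming distance.

\begin{lemma}[Marton \cite{Mar}]\label{marton}
Let $\mu$ be a product distribution and $\nu$ any distribution on $\mathcal A^n$, with $\mathcal A$ finite. Then $\mu$ and $\nu$ have a coupling with $\mathbb E\, d_H\le\sqrt{nD(\nu\|\mu)/2}$.
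\end{lemma}

The next lemma combines it with the continuity of entropy under such couplings, a tool also used in \cite{PW}.

\begin{lemma}\label{transfer}
Let $(U^n,V^n)\sim P_{UV}^n$, and let $\Omega$ be finite-valued with $\Omega-U^n-V^n$. Let $\mathcal E$ be an event determined by $(\Omega,U^n,V^n)$, of probability at least $\gamma>0$. Then there is a triple $(\hat\Omega,\hat U^n,\hat V^n)$ on the same alphabets, with $(\hat U^n,\hat V^n)\sim P_{UV}^n$ and $\hat\Omega-\hat U^n-\hat V^n$, that has the following property. For any maps $\omega,\chi$, let $F=(\omega(\Omega),\chi(U_1,V_1),\dots,\chi(U_n,V_n))$, and define $\hat F$ likewise. Then
\[
\big|H(\hat F)-\mathbb E[-\log P_F(F)\mid\mathcal E]\big|=O(\sqrt n\log n),
\]
with a constant depending only on $\gamma$, $|\mathcal U|$ and $|\mathcal V|$.
\end{lemma}

\begin{IEEEproof}
Let tildes denote variables conditioned on $\mathcal E$. Their joint law has divergence at most $d:=\log(1/\gamma)$ from the original law. Hence
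\[
\mathbb E[-\log P_F(F)\mid\mathcal E]-H(\tilde F)=D(P_{\tilde F}\|P_F)\in[0,d].
\]
By the chain rule, $D(P_{\tilde U^n}\|P_U^n)$ and $D(P_{\tilde V^n|\tilde\Omega\tilde U^n}\|P_{V|U}^n|P_{\tilde\Omega\tilde U^n})$ are also at most $d$.

Set $\hat\Omega=\tilde\Omega$, and generate $\hat U^n\sim P_U^n$ from $\tilde U^n$ alone by Lemma \ref{marton}. Given $(\tilde\Omega,\tilde U^n,\hat U^n)$, use Lemma \ref{marton} again to couple $\tilde V^n$ with a sequence of law $P_{V|U}^n(\cdot|\tilde U^n)$. In this sequence, redraw the $i$th letter from $P_{V|U}(\cdot|\hat U_i)$ whenever $\hat U_i\ne\tilde U_i$. The result $\hat V^n$ has conditional law $P^n_{V|U}(\cdot|\hat U^n)$, as required.

By Jensen's inequality, the expected fraction $\bar p$ of positions with $(\hat U_i,\hat V_i)\neq(\tilde U_i,\tilde V_i)$ is at most $\sqrt{2d/n}$. Let $h_b$ be the binary entropy function. Fano's inequality and concavity bound both $H(\hat F|\tilde F)$ and $H(\tilde F|\hat F)$ by
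\[
nh_b(\bar p)+n\bar p\log(|\mathcal U||\mathcal V|)=O(\sqrt n\log n).
\]
The same bound therefore holds for $|H(\hat F)-H(\tilde F)|$.
\end{IEEEproof}

Two elementary facts will also be used. First, if $\Sigma$ is a sum of independent variables in $[0,p]$ with $\mathbb E\Sigma\le\mu$, then $\mathbb E e^{\Sigma/p}\le e^{(e-1)\mu/p}$, and so
\begin{equation}\label{chernoff}
\mathbb P(\Sigma>2\mu+n^2p)\le e^{-n^2}.
\end{equation}
Exponentially many bounds of this kind thus hold simultaneously with probability tending to one. Second, if $W-U-V$, then
\begin{equation}\label{ident}
I(U;W)=I(U;W|V)+I(V;W),\qquad I(U;W|L)=I(U;W|V)+I(V;W|L).
\end{equation}
Replacing $W$ by an erasure with probability $1-q$, independently of everything else, multiplies all these terms by $q$. Erasing until $I(V;W)$ equals the minimum below, when that minimum is positive, shows that
\begin{equation}\label{theta2}
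\theta=\max_{W-U-V}\min\{I(V;W),\ C-I(U;W|V)\}.
\end{equation}

\section{Main result}

Recall that $P_{L|U}$ is \emph{less noisy} than $P_{Z|U}$ if $I(A;L)\ge I(A;Z)$ for every law of $(A,U)$ with $A-U-(L,Z)$.

\begin{theorem}\label{main}
Let $\epsilon\in(0,1)$ and $R\ge0$.
\begin{enumerate}
\item[(a)] For every channel, $\Theta\le\kappa(\epsilon)\le\theta$.
\item[(b)] If the channel is overwritable, then $\kappa(\epsilon)=\Theta$. Moreover, uniformly over codes with $\alpha_n\le\epsilon$,
\[
-\log\beta_n\le n\Theta+O(\sqrt n\log n).
\]
\item[(c)] $\Theta=\Theta_1$ if $L=V$, or if one of $P_{L|U}$ and $P_{Z|U}$ is less noisy than the other. The latter holds if $L$ is constant, if $Z$ is constant, or if $Z=U$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We begin with achievability.

\step{Constructing the quantizer:}
Fix an admissible pair and $0<\kappa<E(T,W)$. Write $a=I(V;W|L)$ and $\sigma=\sigma(T,W)$. If $\kappa<a$, erase $W$ with probability $1-\kappa/a$ and take $T=W$. This makes $a=\kappa$ and $\sigma=0$. In either case, \eqref{E} and \eqref{ident} show that $\tau:=\kappa-a$ satisfies
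\begin{equation}\label{tau}
0\le\tau\le\min\Big\{I(W;L),\ R,\ \frac{R+\sigma}2\Big\},\qquad I(U;W|L)+\tau<C-2\delta
\end{equation}
for all small $\delta>0$. Fix such a $\delta$, and let $n$ be large. We use typicality as in \cite[Ch.~2--3]{EK}. Its parameters are chosen so small that the standard exponential bounds on sizes and probabilities of typical sets hold with slack $\delta$.

Draw sequences $t^n(b_1,j_1)$ independently from $P_T^n$. For each of them, draw sequences $w^n(b_1,j_1,b_2,j_2)$ independently from $P_{W|T}^n(\cdot|t^n(b_1,j_1))$. Each index takes $\lceil e^{nr}\rceil$ values, where the rates $r$ are
\[
b_1:\ I(U;T|L),\qquad j_1:\ I(T;L)+2\delta,\qquad b_2:\ I(U;W|T,L),\qquad j_2:\ I(W;L|T)+2\delta .
\]
We say that $c=(b_1,j_1,b_2,j_2)$ lies in the \emph{bin} $b=(b_1,b_2)$.

The observer picks the first $t^n$ that is typical with $U^n$, and then the first $w^n$ attached to it that is typical with $U^n$. Call the resulting index $c$, and set $c=\perp$ if either search fails. The two layers have rates at least $I(U;T)+2\delta$ and $I(U;W|T)+2\delta$. The covering and conditional typicality lemmas \cite{EK} therefore give
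\begin{equation}\label{cover}
\mathbb P\big(c\ne\perp,\ (w^n(c),V^n)\text{ is typical}\mid H_0\big)\to1 .
\end{equation}
As usual, the typicality parameter is enlarged at each of these steps. The largest one is used from now on.

Let $\mathcal D(b,l^n)$ be the set of indices $c'$ in bin $b$ for which $(w^n(c'),l^n)$ is typical. For fixed $(b_1,l^n)$, the expected number of $j_1$ with $(t^n(b_1,j_1),l^n)$ typical is at most $2e^{3n\delta}$. For fixed $(b_1,j_1,b_2,l^n)$ and given $t^n(b_1,j_1)$, the same bound holds for the number of $j_2$ with $(w^n,l^n)$ typical. By \eqref{chernoff}, with probability tending to one,
\begin{equation}\label{list}
|\mathcal D(b,l^n)|\le(4e^{3n\delta}+n^2)^2\le e^{7n\delta}\qquad\text{for all }b,\ l^n .
\end{equation}
Fix codebooks satisfying \eqref{cover} and \eqref{list}.

Next we bound the chance of guessing $c$ from its bin and $Z^n$. Let $p(c,z^n)$ be the joint law of $c$ and $Z^n$, which is the same under both hypotheses. Let $p(b,z^n)$ and $p^*(b,z^n)$ be its sum and its maximum over bin $b$. Since $U^n$ is typical with $w^n(c)$ and determines $Z^n$,
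\[
p^*(b,z^n)\le e^{n(H(U|W,Z)-H(U)+2\delta)} .
\]
Also, $p^*(b,z^n)>0$ requires $z^n$ to be typical with some $t^n(b_1,j_1)$. At most $8e^{n(I(U;T)+H(Z|T)+I(U;W|T,L)+3\delta)}$ pairs $(b,z^n)$ qualify. Using $H(U|T)-H(Z|T)=H(U|T,Z)$ and $I(U;W|T,Z)-I(U;W|T,L)=\sigma$, we obtain
\begin{equation}\label{guess}
\sum_{b,z^n}p^*(b,z^n)\le e^{-n(\sigma-6\delta)} .
\end{equation}

\step{Constructing the tags:}
Let $N=\lceil e^{n\tau}\rceil$. For every key $k$ and every index $c$, draw $h_k(c)$ independently and uniformly from $\{1,\dots,N\}$. The observer's message is $M=(b,h_K(c))$, where $b$ is the bin of $c$. If $c=\perp$, then $M=\perp$.

Let $\mathcal K(c',h'):=\{k:h_k(c')=h'\}$ and $\nu:=2N_K/N+n^2$. We can fix the tags so that, for all $(b,z^n,h,c',h')$,
\begin{align}
|\mathcal K(c',h')|&\le\nu,\label{tag1}\\
\sum_{k\in\mathcal K(c',h')}\ \sum_{c\in b,\ c\neq c'}p(c,z^n)\,\mathbf 1\{h_k(c)=h\}&\le\frac{2\nu}{N}\,p(b,z^n)+n^2p^*(b,z^n).\label{tag2}
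\end{align}
Indeed, \eqref{tag1} follows from \eqref{chernoff}. Given the tags of $c'$, the left side of \eqref{tag2} is a sum of independent variables in $[0,p^*(b,z^n)]$ with mean at most $|\mathcal K(c',h')|\,p(b,z^n)/N$, so \eqref{chernoff} applies again.

Now let a pair $(c',h')$ be produced from $(M,Z^n)$ and randomness independent of $(K,U^n)$. The left side of \eqref{tag2}, divided by $N_K$, is the probability that $M=(b,h)$, $Z^n=z^n$, $c\ne c'$ and $h_K(c')=h'$. Sum this bound over $(b,h,z^n)$. On the event $c=\perp$ the pair is independent of $K$, and we use \eqref{tag1} instead. With \eqref{guess} and \eqref{tau}, this gives
\begin{equation}\label{forge}
\mathbb P\big(c'\ne c,\ h_K(c')=h'\big)\le\frac{2\nu}{N_K}+\frac{n^2N}{N_K}e^{-n(\sigma-6\delta)}\le12n^2e^{-n(\tau-6\delta)} .
\end{equation}

\step{Bounding the error probabilities of the scheme:}
By \eqref{tau}, $M$ takes at most $e^{n(C-\delta)}$ values. We send it with a list code, as in \cite{Ahl}. By the minimax theorem, some input law $P_X$ has mutual information at least $C$ over every channel in $\mathcal C_0$. Draw the codewords independently and uniformly from a type class whose type tends to $P_X$. The \emph{list} of $y^n$ consists of the messages whose codewords have joint type with $y^n$ within total variation $\eta$ of $P_X\times\Gamma'$ for some $\Gamma'\in\mathcal C_0$.

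For small $\eta$, a given message is on a given list with probability at most $e^{-n(C-\delta)}$. By \eqref{chernoff}, we can fix a code in which all lists have size at most $n^2+2$. If $x^n$ is sent and $s^n\in\mathcal S_0^n$, the expected conditional type of $Y^n$ given $x^n$ belongs to $\mathcal C_0$. By Chebyshev's inequality, $M$ is then on the list with probability $1-O(1/n)$, uniformly in $M$ and $s^n$.

The detector accepts $H_0$ if, for some $(b',h')$ on the list, some index $c'$ in bin $b'$ has $h_K(c')=h'$ and $(w^n(c'),V^n)$ typical. By \eqref{cover}, $\alpha_n\to0$.

Consider any strategy under $H_1$, and fix a position on the list, with entry $(b',h')$. An index $c'$ that causes acceptance through this entry lies in $\mathcal D(b',L^n)$. Given $L^n$, the sequence $V^n$ is independent of $(K,U^n,Y^n)$, and it is typical with any given $w^n$ with probability at most $e^{-n(a-\delta)}$. So the entry causes acceptance with probability at most
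\[
e^{-n(a-\delta)}\ \mathbb E\big|\{c'\in\mathcal D(b',L^n):\ h_K(c')=h'\}\big| .
\]
Since $L^n$ is independent of $(K,U^n)$, the true index $c$ contributes at most $e^{-n(I(W;L)-\delta)}$ to the expectation. For the same reason, \eqref{forge} applies to the $i$th element of $\mathcal D(b',L^n)$ paired with $h'$, for each $i$. By \eqref{list},
\[
\beta_n\le(n^2+2)\,e^{-n(a-\delta)}\Big(e^{-n(I(W;L)-\delta)}+12n^2e^{-n(\tau-13\delta)}\Big).
\]
The exponent is thus at least $\kappa-14\delta$, and hence $\kappa(\epsilon)\ge\Theta_1$. Applying the same construction to $\lfloor n/m\rfloor$ blocks of $m$ source letters gives $\kappa(\epsilon)\ge\Theta_m/m$. This proves the lower bound in (a).

\step{Three attacks:}
Fix a code with $\alpha_n\le\epsilon$. Let $P$ be the law of all variables under $H_0$ when the jammer uses the memoryless strategy that turns the channel into $\Gamma$. Under $P$, the detector accepts with probability at least $1-\epsilon$, and $(K,Y^n)-U^n-V^n$. If the channel is overwritable, a jammer that sees $X^n$ can also \emph{imitate} any $x'^n$, that is, give the output the law $\Gamma^n(\cdot|x'^n)$.

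We describe three strategies under $H_1$, omitting the superscript $n$ on realizations.
\begin{enumerate}
\item The jammer turns the channel into $\Gamma$. Then $(K,V^n,Y^n)$ has law $Q_1(k,v,y)=P(k,y)P(v)$.
\item The jammer imitates an input drawn from $P_{X^n|L^n}(\cdot|L^n)$. The law is $Q_2(k,v,y)=P(k)P(v)P(y|l)$.
\item The jammer privately draws $\bar Y^n\sim\Gamma^n(\cdot|X^n)$ and then $K'\sim P_{K|Y^nZ^n}(\cdot|\bar Y^n,Z^n)$. It imitates an input drawn from $P_{X^n|KL^n}(\cdot|K',L^n)$. The law restricted to the event $K'=K$ is
\[
Q_3(k,v,y)=P(k)\rho(k)P(v)P(y|k,l),\qquad \rho(k):=\mathbb E_P\big[P(k|Y^n,Z^n)\,\big|\,K=k\big].
\]
\end{enumerate}
The first strategy is available on every channel, and all three are available on an overwritable one.

Since $P_{KV^nY^n}\ll Q_1$, the quantity $\Lambda:=-\log\beta_n$ is finite. Each available $Q_j$ gives mass at most $\beta_n$ to acceptance. Hence the $P$-probability that the detector accepts while $P_{KV^nY^n}<Q_j/(n\beta_n)$ is at most $1/n$. By Markov's inequality, $P(K|Y^n,Z^n)\le n\rho(K)$ except with probability at most $1/n$. On an overwritable channel, the following therefore hold together with $P$-probability at least $1-\epsilon-4/n$:
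\begin{align}
\log\frac{P(V^n|K,Y^n)}{P(V^n)}&\ge\Lambda-\log n,\label{a1}\\
\log\frac{P(Y^n|K,V^n)}{P(Y^n|L^n)}&\ge\Lambda-\log n,\label{a2}\\
\log\frac{P(Y^n|K,V^n)}{P(Y^n|K,L^n)\,P(K|Y^n,Z^n)}&\ge\Lambda-2\log n.\label{a3}
\end{align}

The channel supplies one more inequality. Let $P_Y^*$ be the capacity-achieving output law of $\Gamma$, so that $D(\Gamma(\cdot|x)\|P_Y^*)\le C$ for all $x$. As $K$ and $U^n$ are independent,
\[
\frac{P(U^n|K,Y^n)}{P(U^n)}=\frac{P(Y^n|K,U^n)}{\Gamma^n(Y^n|X^n)}\cdot\frac{\Gamma^n(Y^n|X^n)}{P_Y^{*n}(Y^n)}\cdot\frac{P_Y^{*n}(Y^n)}{P(Y^n|K)} .
\]
The first and last factors each have mean at most one. Given $X^n$, the logarithm of the middle factor has mean at most $nC$ and variance $O(n)$. Thus, with probability tending to one uniformly over codes,
\begin{equation}\label{a4}
\log\frac{P(U^n|K,Y^n)}{P(U^n)}\le nC+(\sqrt n+2)\log n .
\end{equation}

\step{Change of measure and restoration of the Markov chain:}
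Suppose that the channel is overwritable. For large $n$, the event $\mathcal E$ on which \eqref{a1}--\eqref{a4} hold has probability at least $(1-\epsilon)/2$. Each left side is a signed sum of at most six terms $\log P_F(F)$ of the form in Lemma \ref{transfer}, with $\Omega=(K,Y^n)$.

Take expectations given $\mathcal E$, apply the lemma, and drop the hats. We obtain variables such that $(U^n,V^n)\sim P_{UV}^n$, $(K,Y^n)-U^n-V^n$ and $H(K)\le nR$. Writing $\lesssim$ for an inequality up to $O(\sqrt n\log n)$, they satisfy
\begin{align}
\Lambda&\lesssim I(V^n;K,Y^n),\label{b1}\\
\Lambda&\lesssim I(V^n;Y^n|K,L^n)+I(K;Y^n|L^n),\label{b2}\\
\Lambda&\lesssim I(V^n;Y^n|K,L^n)+H(K|Y^n,Z^n),\label{b3}\\
I(U^n;K,Y^n)&\lesssim nC.\label{b4}
\end{align}
The pair $\mathsf T=Y^n$, $\mathsf W=(K,Y^n)$ is admissible for the $n$-letter source. By \eqref{b1}, \eqref{b4} and \eqref{ident},
\begin{equation}\label{c1}
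\Lambda\lesssim\min\{I(V^n;\mathsf W),\ nC-I(U^n;\mathsf W|V^n)\}.
\end{equation}
Further, $I(V^n;Y^n|K,L^n)\le I(V^n;\mathsf W|L^n)$ and $I(K;Y^n|L^n)\le nR-H(K|Y^n,L^n)$. Hence \eqref{b2}, and the sum of \eqref{b2} and \eqref{b3}, give
\begin{align*}
\Lambda&\lesssim I(V^n;\mathsf W|L^n)+nR,\\
2\Lambda&\lesssim 2I(V^n;\mathsf W|L^n)+nR+H(K|Y^n,Z^n)-H(K|Y^n,L^n).
\end{align*}
The last difference equals $I(\mathsf W;L^n|\mathsf T)-I(\mathsf W;Z^n|\mathsf T)$. Together with \eqref{c1}, these are the four terms of \eqref{E}. Therefore $\Lambda\lesssim\Theta_n\le n\Theta$, which proves (b).

On an arbitrary channel, define $\mathcal E$ by \eqref{a1} and \eqref{a4} alone. The same argument then gives \eqref{c1}.

\step{Single-letterization:}
Appendix \ref{appA} shows that the right side of \eqref{c1} is at most $n\theta$, which completes (a). It also proves (c).
\end{IEEEproof}

The formula simplifies when the jammer knows all or nothing of $U^n$. For $r\ge0$, let
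\[
\vartheta(r):=\max_{W-U-V}\min\{I(V;W),\ C-I(U;W|V),\ I(V;W|L)+r\}.
\]

\begin{corollary}
On every channel, $\kappa(\epsilon)=\theta$ if $R\ge2\theta$ or if $L$ is constant. On an overwritable channel,
\[
\vartheta(R/2)\le\kappa(\epsilon)\le\vartheta(R),
\]
with equality on the left if $Z=U$, and on the right if $Z$ is constant.
\end{corollary}

\begin{IEEEproof}
Taking $T=W$ gives $\Theta\ge\vartheta(R/2)$, and Appendix \ref{appA} gives $\Theta\le\vartheta(R)$. By \eqref{theta2}, $\vartheta(r)=\theta$ if $r\ge\theta$ or $L$ is constant. If $Z=U$, then $\sigma\le0$, so $\Theta=\Theta_1=\vartheta(R/2)$. If $Z$ is constant, a constant $T$ makes the last term of \eqref{E} the average of the first and third, so $\Theta_1\ge\vartheta(R)$.
\end{IEEEproof}

Thus, on an overwritable channel, revealing $U^n$ to a jammer that knew nothing of it has exactly the effect of halving the key. If $L=V$, then $\vartheta(r)=\min\{\theta,r\}$. With no key, \eqref{ident} and the erasure argument give
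\[
\kappa(\epsilon)=\vartheta(0)=\max\{I(V;W|L):\ I(U;W|L)\le C,\ W-U-V\}
\]
for every $\phi$. This is the exponent of Rahman and Wagner \cite{RW} for testing against conditional independence given $L$.

\emph{Example.} We measure information in bits. Let $U=(U',U'')$ be two independent fair bits. Let $V=(U',V'')$, where $V''$ equals $U''$ with probability $q\in(0,1)$ and is erased otherwise. Take $Z=U'$, $L=V$, and an overwritable channel with $C\le1/2$. Then
\begin{equation}\label{example}
\kappa(\epsilon)=\min\Big\{R,\ \frac{qC+(1-q)R}{2-q},\ C\Big\}.
\end{equation}
To see this, put $\xi=I(U'';W|U')$. Then $I(U;W|V)=(1-q)\xi$ and $\sigma=qI(U'';W|U',T)\le q\xi$. Hence $E\le R$, $E\le C-(1-q)\xi$ and $2E\le R+q\xi$, and eliminating $\xi$ gives the upper bound. It is attained with constant $T$ and $\xi=\max\{2C-R,0\}/(2-q)$, where $W$ reveals $U'$ always and $U''$ with probability $\xi$.

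Without a jammer, the observer would describe only the perfectly correlated bit $U'$. When key is scarce, it pays to spend capacity on the weakly correlated but private bit $U''$.

Finally, when only the idle state must be tolerated, the overwritable channels are exactly those on which a jammer that knows $V^n$ reduces the keyless exponent to zero. This parallels the results on messages in \cite{KK,BGKKY}, and is proved in Appendix \ref{appB}.

\begin{proposition}\label{keyless}
Let $|\mathcal S_0|=1$, $R=0$, $L=V$ and $I(U;V)>0$. Then $\kappa(\epsilon)=0$ if and only if the channel is overwritable.
\end{proposition}

\section{Conclusion}

We have determined the error-exponent of TAI over an overwritable channel at every key rate, with a strong converse, for a jammer that sees the channel input and symbolwise functions of the sources. Three questions remain open. We do not know whether $\Theta=\Theta_1$ for all pairs $(\phi,\psi)$. For channels that are not overwritable, our bounds need not meet when $R<2\theta$. Lastly, our achievability proof does not cover leaks whose noise is unknown to the terminals, because atypically informative realizations of that noise contribute to the type II error probability.

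\appendices
\section{Single-letterization of $\Theta_m$}\label{appA}

Let $(\mathsf T,\mathsf W)$ be admissible for the $m$-letter source, and define
\[
T_i=(\mathsf T,Z^{i-1},L_{i+1}^m),\qquad W_{0,i}=(\mathsf W,Z^{i-1},L_{i+1}^m),\qquad W_i=(\mathsf W,U^{i-1},V^{i-1},V_{i+1}^m).
\]
Each is a function of the next, and $W_i-U_i-V_i$. Let $Q$ be uniform on $\{1,\dots,m\}$ and independent of the rest. Set $T=(Q,T_Q)$, $W_0=(Q,W_{0,Q})$, $W=(Q,W_Q)$ and $(U,V)=(U_Q,V_Q)$. Since the source is memoryless,
\begin{align}
I(U^m;\mathsf W|V^m)&=\sum_i\big[H(U_i|V_i)-H(U_i|\mathsf W,U^{i-1},V^m)\big]=mI(U;W|V),\label{s1}\\
I(V^m;\mathsf W|L^m)&=\sum_i\big[H(V_i|L_i)-H(V_i|\mathsf W,V^{i-1},L^m)\big]\le mI(V;W|L),\label{s2}\\
I(L^m;\mathsf W)&=\sum_i\big[H(L_i)-H(L_i|\mathsf W,L_{i+1}^m)\big]\le mI(L;W_0).\label{s3}
\end{align}
The telescoping argument of Csisz\'ar and K\"orner \cite{CK} gives
\begin{align}
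I(\mathsf W;L^m|\mathsf T)-I(\mathsf W;Z^m|\mathsf T)&=\sum_i\big[I(\mathsf W;Z^{i-1},L_i^m|\mathsf T)-I(\mathsf W;Z^{i},L_{i+1}^m|\mathsf T)\big]\notag\\
&=\sum_i\big[I(\mathsf W;L_i|T_i)-I(\mathsf W;Z_i|T_i)\big]=m\,\sigma(T,W_0).\label{s4}
\end{align}

Adding \eqref{s2} and \eqref{s3} yields $I(V^m;\mathsf W)\le mI(V;W)$. So each of the first three terms of \eqref{E} for $\mathsf W$ is at most $m$ times the corresponding term for $W$. This proves $\Theta\le\vartheta(R)$. With \eqref{theta2}, it also bounds the right side of \eqref{c1} by $n\theta$.

For (c), we need a single-letter pair that dominates the fourth term as well.
\begin{itemize}
\item If $L=V$, take $(T,W_0)$. Both sides of \eqref{s2} vanish, and $I(U;W_0|V)\le I(U;W|V)$. Thus \eqref{s1}, \eqref{s3} and \eqref{s4} bound all four terms.
\item If $P_{L|U}$ is less noisy than $P_{Z|U}$, take $(T,W)$. Applying the definition conditionally on $W_0$ gives $\sigma(W_0,W)\ge0$. Hence $\sigma(T,W)=\sigma(T,W_0)+\sigma(W_0,W)\ge\sigma(T,W_0)$.
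\item If $P_{Z|U}$ is less noisy than $P_{L|U}$, take $(W,W)$, since $\sigma(T,W_0)\le0=\sigma(W,W)$.
\end{itemize}
In each case $\Theta_m\le m\Theta_1$.

\section{Proof of Proposition \ref{keyless}}\label{appB}

If the channel is overwritable, then $\kappa(\epsilon)=\vartheta(0)=0$. Otherwise, let $\mathcal S_0=\{s_0\}$. By the separating hyperplane theorem, there are inputs $x\ne x'$, a map $\lambda:\mathcal Y\to[0,1]$ and $\Delta\in(0,1]$ such that
\[
\lambda_0:=\mathbb E[\lambda(Y)|x',s_0]\ge\mathbb E[\lambda(Y)|x,s]+\Delta\qquad\text{for all }s\in\mathcal S.
\]

Let $r=\Delta^2/128$, and draw $\lfloor e^{nr}\rfloor$ codewords independently and uniformly from $\{x,x'\}^n$. Let $\mathcal I(m,m')$ be the set of positions where codeword $m$ has $x$ and codeword $m'$ has $x'$. For $m\ne m'$, Hoeffding's inequality gives $|\mathcal I(m,m')|\ge n/8$ except with probability at most $e^{-n/32}$. Since $2r<1/32$, we can fix a code in which this holds for all pairs.

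The detector \emph{admits} $m'$ if, for every $m\ne m'$, the average of $\lambda(Y_i)$ over $\mathcal I(m,m')$ is at least $\lambda_0-\Delta/2$. By Hoeffding's inequality and a union bound, each of the following has probability at most $e^{nr-n\Delta^2/16}=e^{-7nr}$: that the true message is not admitted when the jammer is idle, and that some other message is admitted under any given state sequence.

Now send the message of an optimal rate-$r$ TAI code for a noiseless link \cite{AC}, and accept $H_0$ if that code accepts some admitted message. The type I error probability vanishes. The type II exponent is at least $\min\{\theta(P_{UV},r),7r\}$, which is positive because $I(U;V)>0$.

\end{document}
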